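# The Global Minimum of Group Logistic Regression with $l_{p,q}$ Regularization under a Wide Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines the limit of the global minimum of logistic regression with the nonconvex $l_{p,q}$ penalty, $0<q<1\le p\le2$. It covers the penalty levels from the scale at which noise starts to be fitted down to the maximum margin limit. The design has independent standard Gaussian entries, the $r$ groups have bounded size, $r/n\to\infty$, and the true vector has fixed length and $o(n/\ln r)$ nonzero groups. The limit is the value of a one-dimensional stochastic control problem, whose minimizers govern the error of every global solution. Given the signal strength, a polynomial-time stagewise algorithm comes within any fixed factor $1+\varepsilon$ of the global minimum with probability tending to one. We deduce a sharp penalty threshold for consistency. We also show that the maximum $l_{p,q}$-margin classifier is inconsistent for every $q<1$, in contrast with the $l_1$ case. For linear regression with Gaussian noise of variance $\sigma^2$, the control problem is solved explicitly, and the squared error of the minimum $l_{p,q}$ interpolator converges to $(1-q)\sigma^2$.

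**Keywords:** logistic regression; group sparsity; $l_{p,q}$ regularization; global optimization; stochastic control; benign overfitting

**MSC:** 62J07; 62J12; 90C26

## 1. Introduction

When explanatory variables come in groups, the group LASSO [1,2] is the standard convex method for selecting them. Concave penalties [3,4] are used to obtain sparser models. For a partition $\mathcal G_1,\dots,\mathcal G_r$ of $d$ variables, the $l_{p,q}$ penalty is $\|\beta\|_{p,q}^q=\sum_i\|\beta_{\mathcal G_i}\|_p^q$. Zhang, Wei and Liu [5] proposed the model

$$\min_\beta\ F(\beta):=\frac1n\sum_{i=1}^n\ln\big(1+e^{-y_iX_i\beta}\big)+\lambda\|\beta\|_{p,q}^q,\qquad 0<q<1,\ \lambda>0.\tag{1}$$

We write it with labels $y_i=\pm1$ and without an intercept. Its counterpart for $\lambda\to0$ is the maximum margin problem

$$\min_\beta\ \|\beta\|_{p,q}^q\quad\text{s.t.}\quad y_iX_i\beta\ge1,\quad i=1,\dots,n.\tag{2}$$

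The recovery bounds in [4,5] concern a sparse vector that minimizes the loss exactly, and they improve as $\lambda$ decreases. With random labels and $d>n$, a small penalty makes the model fit noise instead. Moreover, the ADMM algorithm in [5] has no guarantee of reaching a global solution. We therefore ask what the global solution of (1) does, and whether its objective value can be reached efficiently.

In the worst case, $l_q$ minimization is strongly NP-hard [6]. The statistical theory of concave penalties [7,8] requires the penalty to dominate the noise. For $d$ proportional to $n$, the global solution of $l_q$ least squares has been studied by the nonrigorous replica method [9].

More is known for convex penalties. Under growth conditions on the dimension and sparsity, the minimum $l_1$ interpolator has squared error about $\sigma^2/\ln(d/n)$ [10], and the maximum $l_1$-margin classifier is consistent under logistic noise [11]. Other norms are treated in [12–14]. The lower bound for sparse interpolators in [15] tends to zero for $n$-sparse solutions as $d/n\to\infty$, so it does not decide the case $q<1$.

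We work throughout under the following assumption.

**Assumption A.** The numbers $0<q<1\le p\le2$, $b$ and $B>0$ are fixed. The entries of $X\in R^{n\times d}$ are independent $N(0,1)$, and each group has at most $b$ variables. The true vector $\bar\beta$ has $S$ nonzero groups and $\|\bar\beta\|_2=B$. As $n\to\infty$, we have $r/n\to\infty$ and $S\ln r/n\to0$.

Suppose that the labels follow the logistic model and that $\lambda\sim\tau(2\ln(r/n)/n)^{1-q/2}$ with $\tau>0$. Our main result, Theorem 2, gives

$$\min F\ \longrightarrow\ \inf_{\nu,T,u}\Big\{E\ln\big(1+e^{-\mathcal Y_T}\big)+\tau\int_0^T(Eu_s^2)^{1-q/2}ds\Big\}.$$

Here $d\mathcal Y_s=u_s\,ds+dW_s$, and $\mathcal Y_0$ is $\nu$ times the margin of one observation under $\bar\beta/B$. The parameter $\nu$ describes the component of a global solution along $\bar\beta$, and $T$ describes the squared length of the remainder. The theorem also covers all smaller penalties and problem (2), and it gives an algorithm that approaches the optimum.

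Several tools come from earlier work. The nested first moment bound is the method used for generalized random energy models [16], and the control representation is the one known for the Parisi equation [17]. Incremental algorithms that follow such a structure appear in [18–20], and successive fitting with fresh Gaussian columns appears in [21]. The new point is that the $l_{p,q}$ penalty makes these two sides meet. The entropy of selecting each group can be charged to the fraction $1-q/2$ of its own penalty, and the resulting lower bound is attained by a stagewise algorithm.

Section 2 introduces the control problem and proves the lower bound. Section 3 gives the algorithm and the main theorem. Section 4 derives the consequences for logistic and linear regression, and Section 5 concludes.

We use the notation

$$L=\ln(r/n),\quad h=\sqrt{2L/n},\quad\alpha=1-\frac q2,\quad\Pi(w)=h^{2-q}\|w\|_{p,q}^q,\quad\tau_n=\frac{\lambda}{h^{2-q}}.$$

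Under Assumption A, $L\to\infty$ and $Sh^2\to0$. The function $\Pi$ is subadditive. For $z\in R^n$, put $|z|_n=\|z\|_2/\sqrt n$ and $\overline\psi(z)=n^{-1}\sum_i\psi(z_i)$. For a random variable $U$, put $\|U\|=(EU^2)^{1/2}$. We write $x_-=\max(-x,0)$. Limits of random quantities are in probability, and "w.h.p." means with probability tending to one.

## 2. Theoretical Analysis

We treat the logistic model and the linear model together. Let $\theta=\bar\beta/B$.

- **Logistic model.** Given $X$, the labels are independent with $P(y_i=1\mid X)=1/(1+e^{-X_i\bar\beta})$. Let $Z$ have rows $y_iX_i$. Put $Y(\beta)=Z\beta$, $\ell(x)=\ln(1+e^{-x})$, $K=[1,\infty)$, $\xi=Z\theta$, $\nu=\theta^T\beta$ and $w=\beta-\nu\theta$.
- **Linear model.** Here $y=X\bar\beta-\xi$, where $\xi\sim N(0,\sigma^2I)$ is independent of $X$ and $\sigma>0$ is fixed. Put $Z=X$, $Y(\beta)=X\beta-y$, $\ell(x)=x^2/2$, $K=\{0\}$, $\nu=1$ and $w=\beta-\bar\beta$.

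We call $\nu$ and $T=\|w\|_2^2$ the *parameters* of $\beta$. In both models the objective is $F(\beta)=\overline\ell(Y(\beta))+\tau_n\Pi(\beta)$. The *constrained problem* is to minimize $\Pi(\beta)$ subject to $Y(\beta)\in K^n$. We have

$$Y(\beta)=\nu\xi+Gw,\qquad\Pi(w)\le\Pi(\beta)+o(1)|\nu|^q,\tag{3}$$

where $G$ is a standard Gaussian matrix independent of $\xi$. In the logistic model, $G$ is obtained from $Z$ by resampling its component along $\theta$. The inequality follows from $\Pi(\theta)\le b^{q/2}(Sh^2)^\alpha$.

**Lemma 1.** *There is a constant $C$ such that w.h.p., for all $w$,*

$$\max(|Gw|_n,|Zw|_n)\le C(\|w\|_2+h\|w\|_{2,1}).$$

**Proof.** Since $h^{-2}=o(n)$, uniformly for $k=O(h^{-2})$ we have

$$\ln\binom rk\le kL+k\ln(en/k)=kL+o(n).\tag{4}$$

The norm of an $n\times m$ Gaussian matrix exceeds $\sqrt n+\sqrt m+x$ with probability at most $e^{-x^2/2}$ [22]. By (4), w.h.p. all submatrices of $G$ and $X$ formed by $k=\lceil h^{-2}\rceil$ groups have norm $O(\sqrt n)$. Sort the groups of $w$ by decreasing length and cut them into blocks of $k$ groups. The lengths of these blocks sum to at most $\|w\|_2+\|w\|_{2,1}/\sqrt k$. Finally, $|Zw|_n=|Xw|_n$. $\square$

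Call $\psi:R\to[0,\infty)$ *regular* if it is convex and $\psi'$ is $\Lambda$-Lipschitz for some $\Lambda$. Then $\psi'^2\le2\Lambda\psi$, so $\sqrt\psi$ is Lipschitz. Hence $E\psi(U)$ is Lipschitz in $U$ on bounded subsets of $L^2$, and the same holds for $\overline\psi$ with respect to $|\cdot|_n$. Both losses $\ell$ are regular, and so is

$$\phi(x)=\sqrt{1+\operatorname{dist}(x,K)^2}-1\le\operatorname{dist}(x,K).$$

**Definition 1.** Let $\xi_0$ have the law of $\xi_1$, and let $W$ be an independent standard Brownian motion. A *control* on $[0,T]$ is a process $u$ that is progressively measurable for the filtration generated by $\xi_0$ and $W$ and satisfies $\int_0^T\|u_s\|^2ds<\infty$. Put

$$\mathcal Y_t=\nu\xi_0+\int_0^tu_s\,ds+W_t,\qquad J(u)=\int_0^T\|u_s\|^{2-q}ds,$$

$$\mathcal V_\psi(\nu,T)=\inf_u\{E\psi(\mathcal Y_T)+J(u)\}.$$

For $\tau>0$, let $\mathcal E_\tau=\tau\mathcal V_{\ell/\tau}$. Also let

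$$\mathcal E_0(\nu,T)=\lim_{\varepsilon\downarrow0}\ \inf\{J(u):\|\operatorname{dist}(\mathcal Y_T,K)\|\le\varepsilon\}.$$

Let $\mathcal E_\tau^*$ be the infimum of $\mathcal E_\tau$ and $\mathcal M_\tau$ its set of minimizers. Here $T\ge0$, with $\nu\in R$ in the logistic model and $\nu=1$ in the linear model.

With $\omega=(1-q)/(2-q)\in(0,1/2)$, the Minkowski and Hölder inequalities give

$$\Big\|\int_t^{t'}|u_s|\,ds\Big\|\le(t'-t)^\omega J(u)^{1-\omega}.\tag{5}$$

**Lemma 2.** *(i) If $\psi$ is regular, then $\mathcal V_\psi$ is continuous.*

*(ii) $\mathcal V_{M\phi}\uparrow\mathcal E_0$ as $M\to\infty$.*

*(iii) For every $\tau\ge0$, the sublevel sets of $\mathcal E_\tau$ are compact, $\mathcal M_\tau$ is nonempty, and $0<\mathcal E_\tau^*<\infty$.*

**Proof.** (i) On a bounded set of parameters, comparison with $u=0$ shows that only controls of bounded cost matter. If $T$ changes, truncate the control or extend it by zero. This does not increase $J$. By (5), a small change of $(\nu,T)$ changes $\mathcal Y_T$ by a uniformly small amount in $L^2$.

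(ii) Clearly $\mathcal V_{M\phi}\le\mathcal E_0$. Suppose that $\sup_M\mathcal V_{M\phi}(\nu,T)$ is finite. Then there are controls $u^k$ with $\limsup J(u^k)$ at most this supremum and $\operatorname{dist}(\mathcal Y_T^k,K)\to0$ in probability. We upgrade this convergence to $L^2$.

Let $A_t^k=\int_0^t|u_s^k|ds$. By (5),

$$\sum_{j\ge1}4^jP(A_T^k\ge2^j)\le2E(A_T^k)^2\le C.$$

For each integer $i\ge1$ and each $k$, choose $j\in[i,2i]$ with $4^jP(A_T^k\ge2^j)\le C/i$. Switch $u^k$ off when $A^k$ reaches $2^j$. The cost does not increase, and the new endpoint is within $1+|\nu\xi_0+W_T|+2^j$ of $K$.

On $\{A_T^k<2^j\}$ the endpoint is unchanged. By dominated convergence, this event contributes $o(1)$ to the mean squared distance as $k\to\infty$. The contribution of its complement tends to zero as $i\to\infty$, uniformly in $k$. This proves (ii).

(iii) By (i) and (ii), $\mathcal E_\tau$ is lower semicontinuous. Put $\rho=\sqrt{\nu^2+T}$. Since $\xi_0$ takes both signs, $E(\nu\xi_0+W_T)_-\ge c\rho$ for some $c>0$. By (5),

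$$E(\mathcal Y_T)_-\ge c\rho-\rho^{2\omega}J(u)^{1-\omega}.$$

Since $2\omega<1$, $x_-\le1+\ell(x)$ and $x_-\le\operatorname{dist}(x,K)$, the sublevel sets are bounded.

To see that $\mathcal E_0^*<\infty$, take $T=1$ and $x_0\in K$. Use $u_s=(x_0-\mathcal Y_s)/(1-s)$, switched off just before time 1. Then $\|u_s\|^2=\|x_0-\nu\xi_0\|^2+s/(1-s)$, so the cost stays bounded.

Finally, if $J(u^k)\to0$, then $\mathcal Y_T^k\to\nu\xi_0+W_T$ in $L^2$. This limit has positive expected loss and does not lie almost surely in $K$. Thus $\mathcal E_\tau$ is positive everywhere, and so is its minimum. $\square$

The next lemma connects the control problem with an iterated exponential moment.

**Lemma 3.** *Let $\psi$ be regular. For $0\le j\le N$, let $\Delta_j\ge0$, $m_j>0$ and $\gamma_j=m_j^{q/2}/(2\alpha)$. Put $T=\sum_j\Delta_j$, $V_{N+1}=\psi$ and*

$$V_j(x)=-\gamma_j^{-1}\ln E\exp\{-\gamma_jV_{j+1}(x+W_{\Delta_j})\}.$$

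*Then $V_0$ is regular with the same constant $\Lambda$ as $\psi$, $V_0(x)\le E\psi(x+W_T)$, and*

$$EV_0(\nu\xi_0)+(1-\alpha)\sum_j\Delta_jm_j^\alpha\ge\mathcal V_\psi(\nu,T).\tag{6}$$

**Proof.** Divide $[0,T]$ into consecutive intervals of lengths $\Delta_j$. On the $j$-th interval, put $\gamma(s)=\gamma_j$ and define $V(s,x)$ by the formula for $V_j$, with $\Delta_j$ replaced by the time remaining in that interval.

Gaussian convolution preserves log-concavity, so $V$ is convex in $x$. Its second derivative is a tilted mean of $V_{j+1}''$ minus $\gamma_j$ times a tilted variance of $V_{j+1}'$. By induction, $0\le V_{xx}\le\Lambda$. Also $V\ge0$, and Jensen's inequality gives the upper bound on $V_0$.

Inside each interval, $V_s+\frac12V_{xx}=\frac\gamma2V_x^2$. The feedback $u_s=-\gamma(s)V_x(s,\mathcal Y_s)$ is Lipschitz with linear growth, so it defines a control. Itô's formula gives

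$$EV_0(\nu\xi_0)=E\psi(\mathcal Y_T)+\int_0^T\frac{\|u_s\|^2}{2\gamma(s)}ds.$$

By concavity, $x^\alpha\le x/(2\gamma_j)+(1-\alpha)m_j^\alpha$ for $x\ge0$. Taking $x=\|u_s\|^2$ and integrating gives (6). $\square$

We can now bound the objective from below simultaneously for all coefficient vectors.

**Theorem 1.** *Let Assumption A hold, let $\psi$ be regular, and fix $C,\varepsilon>0$. Then w.h.p.*

$$\overline\psi(\nu\xi+Gw)+\Pi(w)\ge\mathcal V_\psi(\nu,\|w\|_2^2)-\varepsilon$$

*for all $\nu$ and $w$ with $\max(|\nu|,\|w\|_2,\Pi(w))\le C$.*

**Proof.** *Step 1: rounding.* Fix a small $\delta>0$. Put $m_j=\delta^2(1+\delta)^{2j}$ and $a_j=h/\sqrt{m_j}$. Let $N$, which depends only on $\delta$, be the first index with $a_N\le\delta h$.

A group of $w$ has level 0 if its Euclidean length is at least $a_0$. It has level $j\in\{1,\dots,N\}$ if its length lies in $[a_j,a_{j-1})$. Let $k_j$ count the groups of level $j$. Since $\|\cdot\|_p\ge\|\cdot\|_2$,

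$$\Pi_*:=\sum_{j=0}^Nk_jh^2m_j^{-q/2}\le\Pi(w).\tag{7}$$

In particular, $k_j=O(h^{-2})$. We approximate $w$ by $v=v_0+\dots+v_N$ as follows.

- For $j\ge1$, round the length of each group of level $j$ down to $a_j$, and round its direction to a fixed $\delta$-net of the sphere. This gives $v_j$.
- Treat all groups of level 0 as one vector. Round its length down to a multiple of $\delta$, and round its direction to a $\delta$-net. This gives $v_0$.
- Delete the remaining groups.

The deleted groups contribute at most $\delta^{2-q}\Pi(w)$ to $\|w-v\|_2^2$ and at most $\delta^{1-q}\Pi(w)$ to $h\|w-v\|_{2,1}$. Each group of level $j\ge1$ has relative error at most $2\delta$, and $h\|w\|_{2,1}\le\Pi(w)+\|w\|_2^2$. Level 0 has error at most $2\delta$, and $h^2k_0\le C$. Therefore

$$\|w-v\|_2+h\|w-v\|_{2,1}=O(\delta^{1-q}).\tag{8}$$

Also round $\nu$ to a multiple $\nu'$ of $\delta$, and put $\Delta_j=\|v_j\|_2^2$. There are only polynomially many profiles $(\nu',\Delta_0,k_0,\dots,k_N)$. For a given profile, the number of choices of $v_j$ together with its set of groups is at most $\mathcal N_j=\binom r{k_j}(3/\delta)^{bk_j}$. With $\gamma_j$ as in Lemma 3, (4) gives, uniformly over profiles,

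$$\frac1n\sum_{j=0}^N\frac{\ln\mathcal N_j}{\gamma_j}\le\alpha\Pi_*+o(1).\tag{9}$$

*Step 2: a nested first moment bound.* Fix a profile. For fixed $v_0,\dots,v_{j-1}$, let $H_j$ be the minimum of $n\overline\psi(\nu'\xi+Gv)$ over all continuations, where different levels use disjoint sets of groups. Put $Y^j=\nu'\xi+G(v_0+\dots+v_{j-1})$. Let $E_j$ denote expectation given $\xi$ and the columns in the groups already chosen. We claim that

$$E_je^{-\gamma H_j}\le\exp\Big\{-\gamma\Big(n\overline{V_j}(Y^j)-\sum_{l=j}^N\frac{\ln\mathcal N_l}{\gamma_l}\Big)\Big\},\qquad0<\gamma\le\gamma_j.\tag{10}$$

For $j=N+1$ this is an equality for every $\gamma$. For the backward induction step, use

$$e^{-\gamma_jH_j}\le\sum_{v_j}e^{-\gamma_jH_{j+1}}.$$

Since $\gamma_j\le\gamma_{j+1}$, the induction hypothesis applies to each term. Under $E_j$, the vector $Gv_j$ has independent $N(0,\Delta_j)$ coordinates, because its groups are new. The definition of $V_j$ now gives (10) for $\gamma=\gamma_j$. Jensen's inequality gives it for smaller $\gamma$.

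By (10) with $j=0$ and Markov's inequality,

$$\frac{H_0}n\ge\overline{V_0}(\nu'\xi)-\frac1n\sum_j\frac{\ln\mathcal N_j}{\gamma_j}-\delta\tag{11}$$

except with probability $e^{-\gamma_0\delta n}$. Hence (11) holds w.h.p. for all profiles.

*Step 3: conclusion.* The empirical law of the $\xi_i$ converges in the quadratic Wasserstein distance. By Lemma 3, the functions $\sqrt{V_0}$ are uniformly Lipschitz and uniformly bounded at zero. Thus $\overline{V_0}(\nu'\xi)=EV_0(\nu'\xi_0)+o(1)$, uniformly over profiles.

For $j\ge1$, the $j$-th term of (7) equals $\Delta_jm_j^\alpha$. Moreover, $\Delta_0m_0^\alpha\le C^2\delta^{2-q}$. Combining (7), (9), (11) and (6), we get

$$\overline\psi(\nu'\xi+Gv)+\Pi(w)\ge EV_0(\nu'\xi_0)+(1-\alpha)\Pi_*-2\delta\ge\mathcal V_\psi(\nu',\|v\|_2^2)-2\delta-C^2\delta^{2-q}.$$

By (8), Lemma 1 and Lemma 2(i), replacing $(\nu',v)$ by $(\nu,w)$ changes both sides by an amount that tends to zero uniformly with $\delta$. A small enough $\delta$ completes the proof. $\square$

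**Corollary 1.** *Under Assumption A, there is a constant $C$ such that w.h.p. the parameters of every $\beta$ satisfy*

$$\sqrt{\nu^2+T}\le C\Big(\frac1n\sum_iY_i(\beta)_-+\Pi(\beta)^{1/q}\Big).$$

**Proof.** Take $\psi(x)=\sqrt{1+x_-^2}-1\le x_-$. As in Lemma 2(iii), $\mathcal V_\psi$ has a positive minimum on $\{\nu^2+T=1\}$. Let $\rho=\sqrt{\nu^2+T}>0$. Either $\Pi(w/\rho)>1$, or Theorem 1 applies to $(\nu,w)/\rho$. In both cases,

$$\frac1{\rho n}\sum_iY_i(\beta)_-+\frac{\Pi(w)}{\rho^q}\ge c$$

for a constant $c>0$. Now use (3). $\square$

## 3. Stagewise Algorithm

We now show that the bound of Theorem 1 is attained. Call a control *simple* if $[0,T]$ is divided into $N$ intervals of equal length $\Delta$ and the control has the following form. On the $j$-th interval, it is a bounded Lipschitz function $\varphi_j$ of $\xi_0$ and the first $j-1$ increments of $W$, with second moment $m_j>0$. For $T=0$ we take $N=0$.

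By the usual approximation of adapted processes, simple controls are dense in $L^2([0,T]\times\Omega)$ among all controls. The $\varphi_j$ may be taken piecewise linear with finitely many pieces. Both $J(u)$ and $\mathcal Y_T$ are continuous in this norm.

---

**Algorithm 1** Stagewise algorithm for a given $\nu$ and a simple control.

- **Step 1.** Form $\tilde\beta$ from $X^Ty/n$ by deleting the entries of size below $A\sqrt{\ln r/n}$, where $A$ is a large constant. In the logistic model, put $\hat\theta=\tilde\beta/\|\tilde\beta\|_2$, $\beta^0=\nu\hat\theta$ and $\hat\xi=Z\hat\theta$. In the linear model, put $\beta^0=\tilde\beta$ and $\hat\xi=X\tilde\beta-y$.
- **Step 2.** Take one column of $Z$ from each group. Split these columns into $N+1$ blocks of nearly equal size.
- **Step 3.** For $j=1,\dots,N$, put $U_i^j=\varphi_j(\hat\xi_i,D_i^1,\dots,D_i^{j-1})$. Select the $k_j=\lceil\Delta m_j/h^2\rceil$ columns of block $j$ that have the largest inner products with $U^j$. Let $w^j$ equal $h/\sqrt{m_j}$ on these columns and zero elsewhere. Put $D^j=Zw^j-\Delta U^j$.
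- **Step 4.** Put $\beta=\beta^0+w^1+\dots+w^N$. Stop here unless exact feasibility is required.
- **Step 5.** Let $z$ be the shortest vector with $Y(\beta)+z\in K^n$. Set aside $3n$ columns of the last block, and split the rest into $n$ batches of nearly equal size. From each batch in turn, select the column with the largest absolute inner product with $z$. Subtract from $z$ its projection on that column, and add the corresponding coefficient to $\beta$. Finally, add to $\beta$ the shortest solution of $Zw=z$ supported on the $3n$ reserved columns.

---

For a fixed control, Steps 1–4 take $O(nd)$ arithmetic operations, and Step 5 takes $O(nd+n^3)$.

**Proposition 1.** *Under Assumption A, the vector from Step 4 satisfies $\Pi(\beta)\le J(u)+o(1)$ and $|Y(\beta)-Y'|_n\to0$, where the coordinates of $Y'$ are independent copies of $\mathcal Y_T$.*

**Proof.** The mean of $X^Ty/n$ is $(E\xi_0)\theta$ in the logistic model, where $E\xi_0>0$, and it is $\bar\beta$ in the linear model. By Bernstein's inequality, w.h.p. every entry is within $\frac A2\sqrt{\ln r/n}$ of its mean. On this event, $\tilde\beta$ is supported on the true groups, and its squared distance from that mean is $O(S\ln r/n)$. Hence $\Pi(\beta^0)\to0$, and Lemma 1 gives $|\hat\xi-\xi|_n\to0$.

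We may therefore analyze the version of Step 1 that uses only the true groups. Condition on $y$ and the columns of these groups. The other columns of $Z$, which we call null, are independent standard Gaussian vectors.

We prove by induction that $|D^j-\sqrt\Delta\,g^j|_n\to0$, where $g^1,g^2,\dots$ are independent $N(0,I_n)$ vectors independent of $\xi$. The induction hypothesis, the Lipschitz property and the law of large numbers give $|U^j|_n^2\to m_j$.

Consider first the selection among the null columns of block $j$ only. Their number $r'$ is of order $r$, and $\ln(r'/k_j)=L+O(\ln L)$. Given the past, their components along $U^j/\|U^j\|_2$ are independent standard normal variables.

The average of the largest $k_j$ of these components is $(1+o(1))\sqrt{2L}$. Indeed, put $x=\sqrt{2\ln(r'/k_j)}$. By Chebyshev's inequality, w.h.p. at least $k_j$ components exceed $(1-\varepsilon)x$. On the other hand, the expected total excess of all components over $x$ is at most $k_j$.

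The orthogonal components are independent of the selection. Since $\sqrt{2L}=h\sqrt n$, we obtain

$$Zw^j=(1+o(1))\frac{k_jh^2}{\sqrt{m_j}}\frac{U^j}{|U^j|_n}+h\sqrt{\frac{k_j}{m_j}}\,P_jg^j.$$

Here $P_j$ projects orthogonally to $U^j$, and $g^j$ is standard Gaussian and independent of the past. The right side differs from $\Delta U^j+\sqrt\Delta\,g^j$ by $o(1)$ in $|\cdot|_n$.

Admitting the true columns replaces at most $S$ of the selected columns. By Lemma 1 and $Sh^2\to0$, this changes $Zw^j$ by $o(1)$. The induction is complete.

Summing the stages gives the claim on $Y(\beta)$. Finally, $\Pi(w^j)=k_jh^2m_j^{-q/2}\to\Delta m_j^\alpha$, and these limits sum to $J(u)$. $\square$

Step 5 is matching pursuit [23]. The next statement is a constructive form of the $l_q$ quotient property of Gaussian matrices [24].

**Proposition 2.** *Let Assumption A hold, and let $z^0$ be the initial value of $z$. W.h.p., Step 5 gives $Y(\beta)\in K^n$ and increases $\Pi(\beta)$ by at most $C_q|z^0|_n^q$, where $C_q$ depends only on $q$.*

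**Proof.** W.h.p. all columns have squared length in $[n/2,2n]$. Each batch has order $e^L$ columns, and at most $S$ batches contain a true column. Given the past, each other batch contains a column whose inner product with $z$ is at least $\sqrt L\|z\|_2$ with probability at least $1/2$. Such a step multiplies $|z|_n^2$ by at most $1-h^2/4$.

Let $k_0=\lceil h^{-2}\rceil$, so that $k_0\to\infty$ and $S=o(k_0)$. By Azuma's inequality and a union bound, w.h.p. at least $k/4$ of the first $k$ steps are of this kind, for every $k_0\le k\le n$. Thus the residual after $k\ge k_0$ steps satisfies

$$|z^k|_n^2\le e^{-h^2k/16}|z^0|_n^2.$$

Divide the steps into runs of length $k_0$, indexed by $i\ge0$. By Pythagoras' theorem, the squared coefficients in run $i$ sum to at most $2e^{-i/16}|z^0|_n^2$. By Hölder's inequality, all runs together contribute at most

$$(h^2k_0)^\alpha\sum_{i\ge0}(2e^{-i/16})^{q/2}|z^0|_n^q$$

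to $\Pi$.

At least $2n$ reserved columns are null, so the reserved matrix has least singular value at least $\sqrt n/3$ w.h.p. [22]. The last correction therefore exists and has length at most $3e^{-L/16}|z^0|_n$. It contributes at most $(6L)^\alpha3^qe^{-qL/16}|z^0|_n^q=o(1)|z^0|_n^q$. $\square$

We now state the main result. If $\tau>0$, put $R_n=c_n=1$. If $\tau=0$, put $c_n=\tau_nR_n^q$, where $R_n=\ln(1/\tau_n)$ in the logistic model and $R_n=1$ in the linear model.

**Theorem 2.** *Let Assumption A hold, and let $\tau_n\to\tau\in[0,\infty)$. The following statements hold in both models.*

*(i) $\min F/c_n\to\mathcal E_\tau^*$.*

*(ii) If $F(\hat\beta)/\min F\to1$, then the distance from the parameters of $\hat\beta/R_n$ to $\mathcal M_\tau$ tends to zero.*

*(iii) For every $\varepsilon>0$, there are $\nu$ and a simple control, depending only on $q,\tau,\varepsilon$ and $B$ or $\sigma$, such that the output $\beta$ of Algorithm 1 satisfies $F(R_n\beta)\le(1+\varepsilon)\min F$ w.h.p. Step 5 is used only when $\tau=0$.*

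*(iv) Statements (i)–(iii) also hold for the constrained problem, with $\Pi$ on the feasible set in place of $F$, with $\tau=0$, and with $R_n=c_n=1$.*

**Proof.** *The case $\tau>0$.* Choose a point of $\mathcal M_\tau$ and a nearly optimal simple control. For any $\varepsilon>0$, Proposition 1 gives an output with $F\le\mathcal E_\tau^*+\varepsilon$ w.h.p.

A near-minimizer $\hat\beta$ therefore has bounded loss and bounded $\Pi$. Its parameters $(\hat\nu,\hat T)$ are bounded by Corollary 1. Theorem 1 with $\psi=\ell/\tau$, together with (3), gives

$$F(\hat\beta)\ge\mathcal E_\tau(\hat\nu,\hat T)-o(1).$$

Lemma 2 now gives (i)–(iii).

*The constrained problem.* Choose a point of $\mathcal M_0$ and a simple control with $J(u)\le\mathcal E_0^*+\varepsilon$ and $\|\operatorname{dist}(\mathcal Y_T,K)\|\le\varepsilon$. By Propositions 1 and 2, w.h.p. the output is feasible and satisfies

$$\Pi(\beta)\le\mathcal E_0^*+\varepsilon+C_q\varepsilon^q+o(1).\tag{12}$$

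Conversely, consider any random vector $\beta$ with

$$\Pi(\beta)\le\mathcal E_0^*+o(1),\qquad\frac1n\sum_i\operatorname{dist}(Y_i(\beta),K)\to0.\tag{13}$$

By Corollary 1, its parameters lie w.h.p. in a fixed compact set. For each fixed $M$, Theorem 1 gives $\Pi(\beta)\ge\mathcal V_{M\phi}(\nu,T)-o(1)$.

The continuous functions $\mathcal V_{M\phi}$ increase to $\mathcal E_0$. Hence their minima over any compact set increase to the minimum of $\mathcal E_0$ over that set. Apply this to the fixed compact set, and then to the same set with an open neighborhood of $\mathcal M_0$ removed. It follows that $\Pi(\beta)\to\mathcal E_0^*$ and that the parameters approach $\mathcal M_0$. Together with (12), this proves (iv).

*The case $\tau=0$.* For feasible $\beta$, we have $F(R_n\beta)/c_n\le\Pi(\beta)+o(1)$. In the logistic model this uses $\ell(R_n)\le e^{-R_n}=\tau_n$. Thus (12) gives the upper bound.

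Let $\hat\beta$ be a near-minimizer and put $\beta=\hat\beta/R_n$. Then $\Pi(\beta)\le F(\hat\beta)/c_n\le\mathcal E_0^*+o(1)$, and the loss of $\hat\beta$ is $O(c_n)$. In the linear model this gives (13) at once. In the logistic model, for $0<\varepsilon<1$ and all $x$,

$$\operatorname{dist}(x,K)\le\varepsilon+1_{\{x\le1-\varepsilon\}}+x_-\le\varepsilon+\big(2e^{(1-\varepsilon)R_n}+R_n^{-1}\big)\ell(R_nx).$$

Since $c_n=e^{-R_n}R_n^q$, averaging gives (13) again. The consequences of (13) established above prove (i)–(iii). $\square$

**Remark 1.** The limit does not depend on $p\in[1,2]$ or on the bounded group sizes. The condition $q<1$ enters through (5) and (8), where it makes very small coefficients negligible.

## 4. Examples

Both examples involve the constants

$$\kappa=\max_{x>0}\frac{x-1/2}{x^{2-q}}=\frac{(2-2q)^{1-q}}{(2-q)^{2-q}},\qquad x_*=\frac{2-q}{2-2q},$$

where $x_*$ is the unique maximizer.

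### 4.1. Consistency and Overfitting in the Logistic Model

In this model, $\xi_0$ has density $2/(1+e^{-Bx})$ with respect to $N(0,1)$. It therefore dominates $N(0,1)$ stochastically, $E\xi_0^2=1$, and $\mu:=E\xi_0>0$. The information identity gives $I:=E\ell''(B\xi_0)=E\ell'(B\xi_0)^2$.

**Theorem 3.** *Consider the logistic model under Assumption A. Let $\tau_n\to\tau\in[0,\infty)$, and let $\hat\beta$ be a global solution of (1). There is $\tau_c\in[\kappa I^{q/2},\infty)$, depending only on $q$ and $B$, with the following properties.*

*(i) If $\tau>\tau_c$, then $\|\hat\beta-\bar\beta\|_2\to0$.*

*(ii) If $\tau<\tau_c$, then w.h.p. the angle between $\hat\beta$ and $\bar\beta$ exceeds a positive constant.*

*(iii) If $\tau=0$, then w.h.p. this angle lies in a compact subinterval of $(0,\pi/2)$ that depends only on $q$ and $B$. The same holds for every global solution of (2).*

**Proof.** The population risk $f(\nu,T)=E\ell(\nu\xi_0+W_T)$ has the unique minimizer $(B,0)$. Let $f^*$ be its minimum. For $\tau>0$, the value $\mathcal E_\tau^*$ is nondecreasing and at most $f^*$. Define

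$$\tau_c=\inf\{\tau>0:\mathcal E_\tau^*=f^*\}.$$

Take $\nu=B$ and $u_s=-x_*\ell'(B\xi_0)$. As $T\to0$, Taylor's formula gives

$$E\ell(\mathcal Y_T)+\tau J(u)=f^*+T\big(\tfrac12I-x_*I+\tau x_*^{2-q}I^\alpha\big)+o(T).$$

The bracket is negative for $\tau<\kappa I^{q/2}$, so $\tau_c\ge\kappa I^{q/2}$.

For $\tau\ge1$, the set $\mathcal M_\tau$ lies in the compact set $\{\mathcal E_1\le f^*\}$. On this set $f(\nu,T)\ge f^*+cT$ for some $c>0$, because $\partial_Tf=\frac12E\ell''(\nu\xi_0+W_T)>0$. Since $\ell$ is 1-Lipschitz, (5) and Young's inequality give

$$E\ell(\mathcal Y_T)\ge f^*+cT-T^\omega J(u)^{1-\omega}\ge f^*-CJ(u).$$

Hence $\tau_c<\infty$.

(i) Let $(\nu,T)\in\mathcal M_\tau$. Comparison with some $\tau'\in(\tau_c,\tau)$ shows that $J(u^k)\to0$ along every minimizing sequence of controls. Thus $f(\nu,T)=f^*$, and $\mathcal M_\tau=\{(B,0)\}$. Apply Theorem 2.

(ii) For $0<\tau<\tau_c$, we have $\mathcal E_\tau(\nu,0)\ge f^*>\mathcal E_\tau^*$. Also $\mathcal E_0(\nu,0)=\infty$. In both cases the compact set $\mathcal M_\tau$ lies in $\{T>0\}$. The squared sine of the angle is $T/(\nu^2+T)$, so Theorem 2 applies.

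(iii) It remains to show that $\nu>0$ on $\mathcal M_0$. Suppose that $(\nu,T)\in\mathcal M_0$ has $\nu\le0$. Take controls $u^k$ with $J(u^k)\to\mathcal E_0^*$ and $\|\operatorname{dist}(\mathcal Y_T^k,K)\|\to0$.

We first remove their dependence on $\xi_0$. Put $\nu_k=\nu-1/k<0$. Start at zero and use no control until time $\nu_k^2$. By quantile coupling, there is a function $\xi'$ of $W_{\nu_k^2}$ that has the law of $\xi_0$ and satisfies $\nu_k\xi'\le W_{\nu_k^2}$. Now run $u^k$ with $\xi'$ and the later Brownian increments.

This gives a control $u$, independent of $\xi_0$, with horizon $T_k=T+\nu_k^2$ and the same cost as $u^k$. The distance from its endpoint to $K$ still tends to zero in $L^2$. In particular, $M_k=\int_0^{T_k}Eu_s\,ds\ge1-o(1)$, and $M_k$ is bounded by (5).

Next start from $\mu M_k\xi_0$ and use $u_s'=u_s-\mu\xi_0Eu_s$. The endpoint is unchanged, and

$$\|u_s'\|^2=\|u_s\|^2-\mu^2(Eu_s)^2.$$

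By concavity, the Cauchy–Schwarz inequality and $x^q\le1+x^{2-q}$,

$$J(u)-J(u')\ge\alpha\mu^2\int_{\{\|u_s\|>0\}}\frac{(Eu_s)^2}{\|u_s\|^q}ds\ge\frac{\alpha\mu^2M_k^2}{T_k+J(u)}\ge c>0$$

for large $k$. Let $(\nu',T')$ be a limit point of $(\mu M_k,T_k)$. Lemma 2(i) gives $\mathcal V_{M\phi}(\nu',T')\le\mathcal E_0^*-c$ for every $M$. This contradicts Lemma 2(ii). $\square$

The angle divided by $\pi$ is the probability of disagreeing with the Bayes classifier on a new observation. So for every $q<1$, the maximum margin classifier disagrees with the Bayes classifier on a fraction of observations that stays away from both $0$ and $1/2$.

### 4.2. An Explicit Solution for the Linear Model

**Theorem 4.** *Consider the linear model under Assumption A. Let $\tau_n\to\tau\in[0,\infty)$, and put $v_\tau=\min\{\sigma^2,(\tau/\kappa)^{2/(2-q)}\}$. Every global minimizer $\hat\beta$ of $F$ satisfies*

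$$\|\hat\beta-\bar\beta\|_2^2\to(1-q)(\sigma^2-v_\tau).$$

*Every minimizer $\hat\beta$ of $\|\beta\|_{p,q}$ subject to $X\beta=y$ satisfies*

$$\|\hat\beta-\bar\beta\|_2^2\to(1-q)\sigma^2,\qquad\Pi(\hat\beta)\to\frac{\sigma^q}{q\kappa}.$$

**Proof.** By Theorem 2, it suffices to determine $\mathcal M_\tau$ and $\mathcal E_0^*$. For a control $u$, put $v(s)=E\mathcal Y_s^2$ and $x(s)=-E\mathcal Y_su_s$. Then $v'=1-2x$ almost everywhere, and $|x|\le\|u_s\|\sqrt v$. Define

$$\Psi(v)=\frac{v^{q/2}}{q\kappa},\qquad D(x)=|x|^{2-q}-\frac{x-1/2}{\kappa}.$$

The function $D$ is nonnegative, vanishes only at $x_*$, and grows superlinearly. For $\varepsilon>0$,

$$\|u_s\|^{2-q}\ge|x|^{2-q}(v+\varepsilon)^{-\alpha}=D(x)(v+\varepsilon)^{-\alpha}-\frac d{ds}\Psi(v+\varepsilon).$$

Integrating and letting $\varepsilon\to0$ gives

$$J(u)\ge\Psi(\sigma^2)-\Psi(v(T))+\big(\max_sv(s)\big)^{-\alpha}\int_0^TD(x(s))\,ds.\tag{14}$$

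For $T<(1-q)\sigma^2$, equality holds with $x\equiv x_*$ for the control

$$u_s=-\frac{x_*\mathcal Y_s}{v(s)},\qquad v(s)=\sigma^2-\frac s{1-q}.\tag{15}$$

Let $0<\tau\le\kappa\sigma^{2-q}$. The strictly convex function $v/2-\tau\Psi(v)$ is minimized at $v_\tau$. By (14) and (15),

$$\mathcal E_\tau^*=v_\tau/2+\tau\big(\Psi(\sigma^2)-\Psi(v_\tau)\big).$$

For $\tau=0$, switching (15) off just before time $(1-q)\sigma^2$ gives $\mathcal E_0^*=\Psi(\sigma^2)$.

In either case, let $(1,T)\in\mathcal M_\tau$ and take a minimizing sequence of controls. By (5), $\max_sv(s)$ stays bounded. Then (14) forces $v(T)\to v_\tau$ and $\int_0^TD(x)\,ds\to0$. The properties of $D$ imply $\int_0^T|x-x_*|\,ds\to0$. Hence

$$\sigma^2-v_\tau=\lim\int_0^T(2x-1)\,ds=\frac T{1-q}.$$

Finally, for $\tau>\kappa\sigma^{2-q}$, monotonicity in $\tau$ shows that $T=0$ remains the only minimizer. $\square$

**Remark 2.** When Algorithm 1 follows (15), each selected column receives the fraction $1/x_*=(2-2q)/(2-q)$ of its least squares coefficient. This is a boosting step, with learning rate $2/3$ when $q=1/2$. The rate tends to zero as $q\to1$, in agreement with the known link between forward stagewise regression and the LASSO [25].

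## 5. Conclusions

Under Assumption A, the global minimum of the $l_{p,q}$ regularized logistic model converges to the value of a stochastic control problem. Given the signal strength, a stagewise algorithm approaches that value in polynomial time. The global solution is consistent above a sharp constant multiple of $(\ln(r/n)/n)^{1-q/2}$ and inconsistent below it. Together with [10,11], the results show that benign overfitting in these models stops exactly at $q=1$.

We have not proved that $\mathcal M_\tau$ is a single point in the logistic model when $\tau\le\tau_c$. In that range, Theorem 2 confines the limit points of the error to a deterministic set. It also remains open whether $\tau_c=\kappa I^{q/2}$. Rates of convergence, correlated designs, growing group sizes and bounded $r/n$ are left for future work.
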